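# Universal separability of $k$-point data in the support function machine and the sharp number of generic features

Claude

*Autonomous unpublished manuscript*

**Keywords:** Support function machine; Set-valued data; Separability; Feature dimension; Cramér–Wold theorem; Margin

## Abstract

The support function machine (SFM) classifies sets by hyperplanes in a space of support functions, and some very simple classes are inseparable there. We determine how many generic features must be computed at each point to make all classes separable at once. The data are sets of at most $k$ points in a compact metric space $X$ of dimension $d$. A set is represented by the support function of its lifted feature vectors together with the origin. Firstly, we prove that a generic continuous map with $(k+1)(d+1)-1$ features makes every two disjoint closed classes strictly separable. It also yields a Cramér–Wold theorem for random sets of at most $k$ points. Secondly, we show that this generic threshold is exact whenever $X$ contains a $d$-cube. For odd $k$, some $d$-dimensional spaces admit no such map with fewer features. Thirdly, for polynomial features on the cube and sets of exactly $k\ge2$ well-separated points, we show that the optimal exponent of the margin in terms of the distance between the classes is $(k(d+1)+1)/2$. Finally, two examples illustrate the scope of the results.

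## 1. Introduction

When an object is measured several times, its record is a small set of vectors. One way to classify such records is to pool each set into one vector and apply a nonlinear classifier [1,14]. Another is the support function machine (SFM) of Chen et al. [7]. It replaces a set by its support function, an element of the Banach space $C(S)$ of continuous functions on the unit ball, and seeks a separating hyperplane given by a Radon measure.

Chen, Xue, Ma and Ha [8] asked when inseparable set-valued data become separable in $C(S)$. This does not always happen. The classes $\{\{0,1\},\{1,2\}\}$ and $\{\{1\},\{0,2\}\}$ have the same mean support function, because $[0,1]+[1,2]=\{1\}+[0,2]$.

For vector data, the usual remedy is a feature map, and the strongest guarantee is universality: a single map serves all classification problems [15]. We ask the same of the SFM. We apply a map $\Phi:X\to\mathbb R^N$ to each point of a set $A$ and give the machine the support function of
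$$\{0\}\cup\{(1,\Phi(a)):a\in A\}\subset\mathbb R^{N+1}.$$
This is the lifting used for lift zonoids [10,13]. Without it, the SFM acts on one-point sets as an affine function of $\Phi$.

Suppose that the sets have at most $k$ points and that $X$ is a compact metric space of covering dimension $d$. Put
$$N_*=(k+1)(d+1)-1 .$$
Our results are the following.

1. If $N\ge N_*$, a generic continuous $\Phi$ is universal. Its SFM decision functions approximate every continuous function of the set, so all disjoint closed classes are separable (Theorem 3). If $X$ is semialgebraic, almost every polynomial map of sufficiently high degree is universal (Theorem 2).
2. If $N<N_*$ and $X$ contains a $d$-cube, separability fails for a nonempty open set of maps. For odd $k$ and a suitable $X$, it fails for every map (Theorem 4). On $[0,1]^d$, every universal polynomial map has $N\ge kd$ (Theorem 5).
3. On $[0,1]^d$, consider sets of exactly $k\ge2$ points whose mutual distances are bounded below. With $2k(d+1)$ generic polynomial features, classes at distance $\delta$ have margin at least $c\,\delta^{(k(d+1)+1)/2}$. No polynomial map, of any dimension, has a better exponent (Theorem 6).

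For $k=1$, Theorem 3 is the Menger–Nöbeling embedding theorem [12] combined with the Cramér–Wold theorem [9,13]. The closest work for sets is that of Diaye, Koshevoy and Molchanov [10]. They showed that the lifted mean of a random convex body determines the one-dimensional distributions of its support function, but in general not the law of the body. Theorem 3 restores uniqueness for random sets of at most $k$ points. To our knowledge, the required dimension had not been determined for any $k\ge2$.

The number $N_*$ is classical as the dimension in which a generic map sends every $k+1$ points to affinely independent vectors [5,6]. That property is necessary for universality but not sufficient (Lemma 6 and Example 2). Our theorem shows that, generically, the stronger property costs no extra dimension. For comparison, sum pooling is injective with $2kd+1$ features [1], and lower bounds for its universality are proved in [16]. Those results concern a different model, with a nonlinear classifier after pooling.

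The proofs use the Fourier method of [2,9], generic projections of secant varieties as in [6], the category method of [12], and a counting argument of Bernstein [3]. The main new step is Lemma 5. In dimension $N_*$ the spans of different sets may intersect. We show that, for every set, almost every positive combination of its feature vectors still identifies it.

Section 2 gives the preliminaries. Section 3 proves universality, and Section 4 proves the lower bounds. Section 5 treats the margin. Section 6 contains two examples, and Section 7 concludes.

## 2. Some preliminaries

Throughout, $k,d\ge1$ and $X$ is a compact metric space. Let $\mathcal F_k(X)$ be the space of nonempty subsets of $X$ with at most $k$ points. It is compact in the Hausdorff metric $d_H$. A *class* is a nonempty subset of $\mathcal F_k(X)$.

For $\Phi\in C(X,\mathbb R^N)$, write $\Psi=(1,\Phi)$ and $f_u=\langle u,\Psi\rangle$ for $u\in\mathbb R^{N+1}$. Let $S$ be the closed unit ball of $\mathbb R^{N+1}$.

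**Definition 1.** The *lifted support function* of $A\in\mathcal F_k(X)$ is
$$\sigma_A(u)=\max\Big\{0,\max_{a\in A}f_u(a)\Big\}=\int_0^\infty\Big(1-\prod_{a\in A}\mathbf 1[f_u(a)<t]\Big)\,dt. \tag{1}$$

**Definition 2.** Two classes $\mathcal A,\mathcal B$ are *separable* if there are a finite signed Radon measure $\mu$ on $S$ and $b\in\mathbb R$ such that
$$\int\sigma_A\,d\mu>b>\int\sigma_B\,d\mu\qquad(A\in\mathcal A,\ B\in\mathcal B).$$
The map $\Phi$ is *$k$-separating* if every two disjoint closed classes are separable. It is *$k$-universal* if the functions $A\mapsto\sigma_A(u)$, $u\in S$, span a dense subspace of $C(\mathcal F_k(X))$.

**Remark 1.** A $k$-universal map is $k$-separating, even with finitely supported $\mu$. To see this, approximate a continuous function equal to $1$ on $\mathcal A$ and $-1$ on $\mathcal B$. By the Hahn–Banach and Riesz theorems, $\Phi$ is $k$-universal if and only if no nonzero finite signed Borel measure $\tau$ on $\mathcal F_k(X)$ satisfies
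$$\int\sigma_A(u)\,d\tau(A)=0\quad\text{for all }u\in\mathbb R^{N+1}. \tag{2}$$

Let $W_r$ be the space of real polynomials of degree at most $r$ on $\mathbb R^n$. Fix a Euclidean norm on its dual $W_r^*$, and let $e_x\in W_r^*$ be evaluation at $x$. For a tuple $b$ of points, with repetitions allowed, let $J(b)$ be the span of the functionals
$$f\mapsto\partial^\alpha f(x),\qquad |\alpha|<m_x, \tag{3}$$
where $m_x$ is the number of occurrences of $x$ in $b$. The following interpolation fact is standard.

**Lemma 1.** *If $b$ has length at most $r+1$, the functionals (3) are linearly independent on $W_r$.*

**Proof.** In a nontrivial combination, choose a point $x$ that occurs and a multi-index $\alpha$ of largest order occurring at $x$. For each other entry $z$ of $b$, choose an affine function $\ell_z$ with $\ell_z(z)=0$ and $\ell_z(x)=1$. The combination is nonzero on $(y-x)^\alpha\prod_{z\ne x}\ell_z(y)^{m_z}$, which has degree at most $r$. ∎

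We use the following facts about semialgebraic sets [4, Chapter 2]. Images under semialgebraic maps and closures are semialgebraic, and neither operation increases dimension. The dimension of a set is at most that of its image plus the largest dimension of a fibre. A semialgebraic set of positive Lebesgue measure has an interior point.

**Lemma 2.** *Let $Y$ be a semialgebraic set of linearly independent $q$-tuples in $W_r^*$, with $\dim Y<qN$. For almost every $\Phi\in W_r^N$, no $(\kappa^1,\dots,\kappa^q)\in Y$ satisfies $\kappa^1(\Phi)=\dots=\kappa^q(\Phi)=0$.*

**Proof.** The pairs $(\kappa,\Phi)$ satisfying these equations form a semialgebraic set of dimension at most $\dim Y+N(\dim W_r-q)<N\dim W_r$. Its projection to $W_r^N$ is null. ∎

**Theorem 1** [11]**.** *The join of $l$ copies of the $d$-skeleton of the $(2d+2)$-simplex does not embed topologically in $\mathbb R^{2l(d+1)-2}$.*

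## 3. Separability under generic feature maps

We first compute the Fourier transform of a lifted support function. Write
$$\hat\psi(u)=\int\psi(y)e^{-i\langle u,y\rangle}dy,\qquad w(\lambda)=\lambda_1\cdots\lambda_m(\lambda_1+\dots+\lambda_m).$$

**Lemma 3.** *Let $y_1,\dots,y_m\in\mathbb R^D$ be linearly independent, and put $M\lambda=\sum\lambda_jy_j$. Let $\psi\in C_c^\infty(\mathbb R^D)$, and suppose that $w$ has no zero on the support of $\psi\circ M$. Then*
$$\int\max\{0,\langle u,y_1\rangle,\dots,\langle u,y_m\rangle\}\,\hat\psi(u)\,du=(2\pi)^{D-m}\,i^{m+1}\int\frac{\psi(M\lambda)}{w(\lambda)}\,d\lambda .$$

**Proof.** Put $g(s)=\max\{0,s_1,\dots,s_m\}$ and $\phi=\psi\circ M$. The image of the measure $\hat\psi\,du$ under $M^{\mathsf T}$ is $(2\pi)^{D-m}\hat\phi\,ds$, because both integrate $e^{i\langle\lambda,s\rangle}$ to $(2\pi)^D\phi(\lambda)$. The left side therefore equals $(2\pi)^{D-m}\langle\hat g,\phi\rangle$.

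As distributions, $(\partial_1+\dots+\partial_m)g=1-\prod_j\mathbf 1[s_j<0]$. Applying $\partial_1\cdots\partial_m$ gives $(-1)^{m+1}$ times the unit mass at $0$. Hence $w\hat g=i^{m+1}$. Apply this identity to the test function $\phi/w$. ∎

Thus the Fourier transform of $\sigma_A$ lives on the span of $\Psi(A)$ and has a nonvanishing density on its open positive cone. We must control how these spans meet, including their limits when points collide.

Until the end of the proof of Theorem 2, let $X\subset\mathbb R^n$ be compact and semialgebraic, with $\dim X\le d$. Assume $r\ge k(k+1)-1$ and $N\ge N_*$. For $1\le m\le k$, put $\xi(b,\lambda)=\sum_{j=1}^m\lambda_je_{b_j}$ and
$$\Gamma=\overline{\{(b,\xi(b,\lambda)):b\in X^m,\ \lambda\in\mathbb R^m\}}\subset X^m\times W_r^* .$$
Then $\dim\Gamma\le m(d+1)$, and $\Gamma$ is invariant under scaling of the second component. Its projection $\Sigma\subset W_r^*$ is a closed cone, since $X$ is compact.

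**Lemma 4.** *If $(b,\eta)\in\Gamma$, then $\eta\in J(b)$.*

**Proof.** Let $(b^t,\eta^t)\to(b,\eta)$ with $\eta^t=\xi(b^t,\lambda^t)$. Write $\eta^t=\sum_x\eta^t_x$, where $\eta^t_x$ collects the terms with $b_j=x$. Put $c_t=\max\{1,\max_x\|\eta^t_x\|\}$. Along a subsequence, $\eta_x^t/c_t\to\theta_x$ for every $x$, and $c_t\to c\in[1,\infty]$.

Consider a monomial $(y-x)^\alpha$ with $m_x\le|\alpha|\le r$. Shift $m_x$ of its linear factors so that they vanish at the respective points $b_j^t$ with $b_j=x$. The resulting polynomial is annihilated by $\eta_x^t$ and tends to $(y-x)^\alpha$. So $\theta_x$ annihilates all these monomials, and is a combination of derivatives of order less than $m_x$ at $x$.

If $c=\infty$, then $\sum_x\theta_x=0$ while some $\theta_x\ne0$, contrary to Lemma 1. Hence $c<\infty$ and $\eta=c\sum_x\theta_x\in J(b)$. ∎

Given $\Phi\in W_r^N$, call $\eta\in\Sigma$ a *partner* of $\xi\in\Sigma$ if $\eta\ne\xi$ and $\eta(\Psi)=\xi(\Psi)$.

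**Lemma 5.** *Almost every $\Phi\in W_r^N$ has the following properties.*

*(i) There is $c>0$ such that $|\eta(\Psi)|\ge c\|\eta\|$ for all $\eta\in\Sigma$.*

*(ii) For every $a\in X^m$ with distinct entries, the set of $\lambda\in(0,\infty)^m$ for which $\xi(a,\lambda)$ has a partner is null.*

**Proof.** The unit vectors of $\Sigma$ form a compact set of dimension at most $m(d+1)-1<N$. So (i) follows from Lemma 2 with $q=1$.

For (ii), fix $1\le q\le m$ and rational vectors $\lambda^1,\dots,\lambda^q\in(0,\infty)^m$. Consider all $a\in X^m$ and $(b^1,\eta^1),\dots,(b^q,\eta^q)\in\Gamma$ such that

- (a) $\eta^j(1)=\lambda^j_1+\dots+\lambda^j_m$ for each $j$;
- (b) at least $m-q$ entries of $a$ occur in $b^1$;
- (c) the functionals $\kappa^j=\eta^j-\xi(a,\lambda^j)$ are linearly independent.

By (a) and scale invariance, each $(b^j,\eta^j)$ ranges over a set of dimension at most $m(d+1)-1$. By (b), $a$ adds at most $qd$ dimensions. The total is at most
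$$q\big((m+1)(d+1)-2\big)<qN .$$
Call the resulting tuples $(\kappa^1,\dots,\kappa^q)$ *forbidden*. There are countably many choices of $q$ and the $\lambda^j$. By Lemma 2, almost every $\Phi$ is annihilated by no forbidden tuple. Fix such a $\Phi$.

Suppose that (ii) fails for some $a$. The exceptional $\lambda$ form a semialgebraic set, which then has interior. For a nonempty open set $O$ of exceptional $\lambda$, put
$$K(O)=\operatorname{span}\{\eta-\xi(a,\lambda):\lambda\in O\cap\mathbb Q^m,\ \eta\text{ a partner of }\xi(a,\lambda)\}.$$
Every element of $K(O)$ annihilates $\Psi$. Choose $O$ so that $q=\dim K(O)\ge1$ is minimal, and write $K=K(O)$. If $q\ge m$, then $m$ independent generators form a forbidden tuple, since (b) is vacuous for tuples of length $m$. So $q<m$.

Choose $q$ generators spanning $K$, and let $z$ be the concatenation of $a$ with their tuples $b^1,\dots,b^q$. By Lemma 4, $K\subset J(z)$, and $z$ has length at most $m^2$. For $\kappa\in K$, let $c_j(\kappa)$ be the coefficient of $e_{a_j}$ in the expansion of $\kappa$ in the basis (3). For each $I\subset\{1,\dots,m\}$ with $|I|=q+1$, the set
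$$\{\lambda\in\mathbb R^m:\ \text{some }\kappa\in K\text{ has }\lambda_j+c_j(\kappa)=0\text{ for all }j\in I\}$$
is a proper subspace, because $\dim K=q$. Remove these subspaces from $O$ to obtain $O'$. By minimality, $K(O')=K$.

Let $\lambda\in O'$ be rational, let $\eta$ be a partner of $\xi(a,\lambda)$, and let $(b,\eta)\in\Gamma$. Then $\eta=\xi(a,\lambda)+\kappa$ with $\kappa\in K$. The concatenation of $z$ and $b$ has length at most $m^2+m\le r+1$, so Lemma 1 allows us to compare coefficients. Since $\eta\in J(b)$, we get $\lambda_j+c_j(\kappa)=0$ whenever $a_j$ does not occur in $b$. By the choice of $O'$, this happens for at most $q$ indices.

A basis of $K$ chosen among the generators of $K(O')$ therefore satisfies (a), (b) and (c). It is a forbidden tuple that annihilates $\Phi$, a contradiction. ∎

**Theorem 2.** *Let $X\subset\mathbb R^n$ be a compact semialgebraic set of dimension at most $d$. If $N\ge(k+1)(d+1)-1$ and $r\ge k(k+1)-1$, then almost every $\Phi\in W_r^N$ is $k$-universal on $X$.*

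**Proof.** Let $\Phi$ satisfy Lemma 5 for all $m\le k$, and suppose that $\tau\ne0$ satisfies (2). Let $m$ be the largest integer such that $|\tau|$ charges the sets with exactly $m$ points. Lift that part of $\tau$ to a permutation-invariant measure $\tilde\tau\ne0$ on the set $X^m_{\neq}$ of tuples with distinct entries, sharing the mass equally among the orderings.

Let $\Pi=X^m_{\neq}\times(0,\infty)^m$. By Lemmas 1 and 4, the map $(a,\lambda)\mapsto(a,\xi(a,\lambda))$ identifies $\Pi$ with an open subset of $\Gamma$. By Lemma 5(i), the map
$$p:\Gamma\to\mathbb R^{N+1},\qquad p(b,\eta)=\eta(\Psi),$$
is proper. Hence $\Omega=\mathbb R^{N+1}\setminus p(\Gamma\setminus\Pi)$ is open, and compact subsets of $\Omega$ have compact preimages contained in $\Pi$. Define the locally finite signed measure
$$d\omega=d\tilde\tau(a)\,\frac{d\lambda}{w(\lambda)}\quad\text{on }\Pi .$$

Let $\psi\in C_c^\infty(\Omega)$. Multiply (2) by $\hat\psi(u)$ and integrate in $u$. Fubini's theorem applies because $|\sigma_A(u)|\le C|u|$. For $|A|\le m$, the vectors $\Psi(a)$, $a\in A$, are independent by Lemma 5(i). If $|A|<m$, their span misses $\Omega$. If $|A|=m$, it meets $\Omega$ only in the open positive cone. Lemma 3 therefore gives
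$$\int_\Pi\psi\circ p\;d\omega=0 .$$
So the image measure $p_*\omega$ vanishes on $\Omega$.

Let $\Pi^*$ be the set of $(a,\lambda)\in\Pi$ such that $\xi(a,\lambda)$ has no partner. It is semialgebraic and permutation-invariant. By Lemma 5(ii) and Fubini's theorem, $|\omega|(\Pi\setminus\Pi^*)=0$. If $(a,\lambda)\in\Pi$ and $(b,\xi(a,\lambda))\in\Gamma$, then Lemmas 1 and 4 show that $b$ is a permutation of $a$. Thus the fibre of $p$ through a point of $\Pi^*$ consists exactly of its permutations.

For every compact permutation-invariant $Z\subset\Pi^*$, it follows that $p(Z)\subset\Omega$ and $p^{-1}(p(Z))=Z$. Hence $\omega(Z)=0$. By inner regularity, $\omega(E\times[1,2]^m)=0$ for every permutation-invariant Borel set $E\subset X^m_{\ne}$. So $\tilde\tau(E)=0$ for all such $E$, contrary to the choice of $m$. ∎

**Theorem 3.** *Let $X$ be a compact metric space of covering dimension at most $d$. If $N\ge(k+1)(d+1)-1$, the $k$-universal maps form a dense $G_\delta$ subset of $C(X,\mathbb R^N)$.*

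**Proof.** For $G\in C(\mathcal F_k(X))$ and $\varepsilon>0$, let $\mathcal U(G,\varepsilon)$ be the set of $\Phi$ for which some finite sum $\sum_jc_j\sigma_A(u_j)$ is at uniform distance less than $\varepsilon$ from $G$. This set is open. The universal maps are the intersection of countably many such sets. By Baire's theorem, it suffices to prove that $\mathcal U(G,\varepsilon)$ is dense.

Fix $\Phi_0$. Take a fine cover of $X$ by nonempty open sets $U_1,\dots,U_n$, with each point in at most $d+1$ of them. A subordinate partition of unity gives a map $\varphi:X\to Y$, where $Y$ is the $d$-skeleton of the standard simplex in $\mathbb R^n$. Choose $x_j\in U_j$ and put $L(y)=\sum_jy_j\Phi_0(x_j)$. If the cover is fine enough, $L\circ\varphi$ is as close to $\Phi_0$ as we wish, and $\varphi(A)=\varphi(B)$ implies $|G(A)-G(B)|<\varepsilon/2$.

By compactness, there is $\theta>0$ such that $d_H(\varphi(A),\varphi(B))<\theta$ already implies this inequality. Define a continuous function on $\mathcal F_k(Y)$ by
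$$G'(E)=\min_{B\in\mathcal F_k(X)}\Big(G(B)+\frac{2\|G\|_\infty}{\theta}\,d_H(E,\varphi(B))\Big).$$
Then $|G'(\varphi(A))-G(A)|\le\varepsilon/2$ for all $A$.

By Theorem 2, there are $k$-universal maps $\Phi'$ on $Y$ arbitrarily close to $L$. The lifted support function of $A$ under $\Phi'\circ\varphi$ is that of $\varphi(A)$ under $\Phi'$. Approximating $G'$ shows that $\Phi'\circ\varphi\in\mathcal U(G,\varepsilon)$. ∎

**Corollary 1** (Cramér–Wold theorem for finite sets)**.** *Let $\Phi$ be $k$-universal, as in Theorem 2 or 3. The law of a random set $A\in\mathcal F_k(X)$ is determined by its mean support function $\mathbb E\sigma_A$. It is also determined by the probabilities $\mathbb P(\Phi(A)\subset H)$ for open half-spaces $H$.*

**Proof.** By (1), these probabilities determine $\mathbb E\sigma_A$. Apply Remark 1 to the difference of two laws. ∎

## 4. Inseparability with fewer features

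**Lemma 6.** *If some $k+1$ or fewer distinct points of $X$ have affinely dependent images under $\Phi$, then there are two disjoint finite classes that are not separable.*

**Proof.** Let $Y=Y_+\cup Y_-$ be the support of an affine dependence, split by sign. Both parts are nonempty, and the convex hulls of their images meet. Fix $u,t$ and put $z_y=\mathbf 1[f_u(y)<t]$. We cannot have $z=1$ on one part and $z=0$ on the other. Therefore
$$\prod_{Y_+}z_y\prod_{Y_-}(z_y-1)-\prod_{Y_-}z_y\prod_{Y_+}(z_y-1)=0 .$$

On expansion, the monomial $\prod_Yz_y$ cancels, and no other monomial occurs in both products. We obtain $\sum_Ac_A\prod_{y\in A}z_y=0$. Here $A$ runs over a nonempty family of nonempty proper subsets of $Y$, and the signs $c_A=\pm1$ do not depend on $u,t$.

Taking $t$ large gives $\sum c_A=0$. Then (1) gives $\sum c_A\sigma_A=0$. The classes $\{A:c_A=1\}$ and $\{A:c_A=-1\}$ have the same mean support function, so they are not separable. ∎

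In particular, if $X$ is infinite, no finite-dimensional feature map is $k$-separating for all $k$.

**Theorem 4.** *Let $N<(k+1)(d+1)-1$.*

*(i) If $X$ contains a homeomorphic copy of $[0,1]^d$, then $C(X,\mathbb R^N)$ contains a nonempty open set of maps that are not $k$-separating.*

*(ii) If $k$ is odd, there is a compact $d$-dimensional polyhedron on which no continuous map into $\mathbb R^N$ is $k$-separating.*

**Proof.** (i) Choose disjoint subsets $B_0,\dots,B_k$ of $X$, each identified with the closed unit ball of $\mathbb R^d$. Let $v_0=0$, and let $v_1,\dots,v_k$ be the vertices of a simplex in $\mathbb R^{k-1}$ with barycentre $0$. For $x\in B_j$, put
$$\Phi_0(x)=(v_j,0,\dots,x,\dots,0)\in\mathbb R^{k-1}\times(\mathbb R^d)^{k+1}=\mathbb R^{N_*-1},$$
with $x$ in the block numbered $j$. Extend $\Phi_0$ to $X$ by Tietze's theorem.

For $x_j\in B_j$ and a probability vector $\lambda\in\mathbb R^k$, let $F_\Phi(x,\lambda)=\sum_{j\ge1}\lambda_j\Phi(x_j)-\Phi(x_0)$. Then
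$$F_{\Phi_0}(x,\lambda)=\Big(\sum\lambda_jv_j,\,-x_0,\,\lambda_1x_1,\dots,\lambda_kx_k\Big).$$
This map has a continuous right inverse $R$ on a closed ball of some radius $\varepsilon>0$ about $0$. If $\|\Phi-\Phi_0\|_\infty<\varepsilon/2$, then $y\mapsto y-F_\Phi(R(y))$ maps the ball into itself. By Brouwer's theorem, $F_\Phi$ has a zero, which is an affine dependence among $k+1$ points. Lemma 6 applies.

For $N<N_*-1$, use the first $N$ coordinates of $\Phi_0$. Any small perturbation of them can be completed by the remaining coordinates of $\Phi_0$, and the resulting dependence survives projection.

(ii) Let $l=(k+1)/2$. Let $X$ be the disjoint union of $l$ copies $X_j$ of the $d$-skeleton of the $(2d+2)$-simplex. If $\Phi$ is $k$-separating, Lemma 6 shows that $\sum t_jx_j\mapsto\sum t_j\Phi(x_j)$ is injective on the join of the $X_j$. Since $N\le 2l(d+1)-2$, this contradicts Theorem 1. ∎

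Theorems 3 and 4 together give the exact threshold.

**Corollary 2.** *Let $X$ be a compact metric space of covering dimension $d$ that contains a $d$-cube, for example a compact $d$-manifold or $d$-dimensional polyhedron. The following are equivalent:*

*(i) the $k$-separating maps are dense in $C(X,\mathbb R^N)$;*

*(ii) the $k$-universal maps form a dense $G_\delta$ subset of $C(X,\mathbb R^N)$;*

*(iii) $N\ge(k+1)(d+1)-1$.*

On a particular space, special maps may need fewer features than generic ones. For universal polynomial maps on the cube, the saving is at most $k+d$.

**Theorem 5.** *If a polynomial map $\Phi:[0,1]^d\to\mathbb R^N$, of any degree, is $k$-universal, then $N\ge kd$.*

**Proof.** Suppose $N<kd$. For $x=(x_1,\dots,x_k)\in\mathbb R^{kd}$, put $g(u,x)=\prod_jf_u(x_j)$. Following Bernstein's method [3], we find a differential operator in $x$, independent of $u$, that annihilates the formal power $g^s$.

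For $|\alpha|,|\beta|\le M$, write
$$x^\alpha\partial_x^\beta g^s=Q_{\alpha\beta}(s,u,x)\,g^{s-M}.$$
The polynomial $Q_{\alpha\beta}$ has degree $O(M)$ in $x$, and is homogeneous of degree $kM$ in $u\in\mathbb R^{N+1}$. Over the field $\mathbb R(s)$, these polynomials lie in a space of dimension $O(M^{kd+N})$. Their number is $\binom{M+kd}{kd}^2$, which has order $M^{2kd}$. So they are dependent for large $M$.

Clear denominators and divide by the largest common power of $s$. We obtain
$$P_s=\sum c_{\alpha\beta}(s)\,x^\alpha\partial_x^\beta,\qquad c_{\alpha\beta}\in\mathbb R[s],$$
with $P_sg^s=0$ and $P_0\ne0$. Choose a test function $\phi$, supported in a product of $k$ disjoint open subcubes, such that $P_0^*\phi\ne0$. Here $*$ denotes the formal adjoint.

Let $V_u=\{x:f_u(x_j)>0\text{ for all }j\}$. For real $s>M$, the function $\mathbf 1_{V_u}g^s=\prod_jf_u(x_j)_+^s$ is of class $C^M$ and is annihilated by $P_s$. Thus
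$$\int_{V_u}g^s\,P_s^*\phi\,dx=0 .$$
The integral is holomorphic for $\operatorname{Re}s>0$, so it vanishes there. Letting $s\downarrow0$ gives $\int_{V_u}P_0^*\phi\,dx=0$ for every $u$. The choice $u=(1,0,\dots,0)$ shows that the total integral is zero.

The map $x\mapsto\{x_1,\dots,x_k\}$ is injective on the product of subcubes. It carries $P_0^*\phi\,dx$ to a nonzero measure $\tau$ on $\mathcal F_k([0,1]^d)$. Since $t-f_u$ is again of the form $f_{u'}$, formula (1) shows that $\tau$ satisfies (2). So $\Phi$ is not $k$-universal. ∎

## 5. Support hyperplanes and the margin

**Definition 3.** The *margin* of two closed classes is
$$\gamma(\mathcal A,\mathcal B)=\frac12\sup_{\|\mu\|\le1}\Big(\min_{A\in\mathcal A}\int\sigma_A\,d\mu-\max_{B\in\mathcal B}\int\sigma_B\,d\mu\Big).$$

The supremum is attained by weak* compactness and upper semicontinuity. Hence, under a $k$-separating map, any two disjoint closed classes have a maximal margin hyperplane and two parallel support hyperplanes that touch them. We now estimate the distance between these hyperplanes.

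Let $X=[0,1]^d$ and $k\ge2$. Fix $\rho>0$ such that $X$ contains $k$ points at mutual distances greater than $\rho$. Let $\mathcal F_{k,\rho}$ consist of the sets of exactly $k$ points at mutual distances at least $\rho$. Let $\gamma_\Phi(\delta)$ be the infimum of $\gamma(\mathcal A,\mathcal B)$ over closed classes in $\mathcal F_{k,\rho}$ such that $d_H(A,B)\ge\delta$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

**Theorem 6.** *In this setting, put $\beta=(k(d+1)+1)/2$. The following bounds hold for all sufficiently small $\delta$, with positive constants depending on $\Phi,k,d,\rho$.*

*(i) If $N\ge2k(d+1)$ and $r\ge2k-1$, then $\gamma_\Phi(\delta)\ge c\,\delta^\beta$ for almost every $\Phi\in W_r^N$.*

*(ii) For every $N$ and every polynomial map $\Phi$, we have $\gamma_\Phi(\delta)\le C\,\delta^\beta\sqrt{\log(1/\delta)}$.*

**Proof.** (i) Let $H=\{\lambda\in\mathbb R^k:\sum\lambda_j=0\}$, with coordinates $\lambda_1,\dots,\lambda_{k-1}$. Let $H^*$ be the part of $H$ where all $\lambda_j\ne0$. Put $\Theta(x,\lambda)=\sum_j\lambda_j\Phi(x_j)$.

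By Lemmas 1 and 2, almost every $\Phi$ is annihilated by no nontrivial combination of $2k$ evaluations on $\mathbb R^d$. The same holds for combinations of values and first derivatives at $k$ points. Indeed, the unit functionals of either kind form a set of dimension less than $2k(d+1)$. For such a $\Phi$, the map $\Theta$ induces an injective immersion of the manifold
$$\big((\mathbb R^d)^k_{\ne}\times H^*\big)/\text{permutations},$$
which has dimension $e=k(d+1)-1$.

Let $T$ be the compact set of tuples listing members of $\mathcal F_{k,\rho}$, and let $T'$ be its closed $\rho/4$-neighbourhood. Fix a symmetric $\chi\in C_c^\infty(H^*)$ with $\int_H\chi(\lambda)/(\lambda_1\cdots\lambda_k)\,d\lambda=1$. Put $Z=T'\times\operatorname{supp}\chi$. Choose a symmetric, relatively compact open neighbourhood $U$ of $Z$ in $(\mathbb R^d)^k_{\ne}\times H^*$. Then $\Theta(U)$ is an embedded submanifold.

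The map $\Theta$ is proper on $T\times H$, so $\Theta((T\times H)\setminus U)$ is closed. By the condition on $2k$ evaluations, this set misses the compact set $\Theta(Z)$. It therefore lies at a fixed positive distance from $\Theta(Z)$.

Given $\mathcal A,\mathcal B$ at distance at least $\delta$, mollification gives a smooth symmetric function $G$, supported in $T'$, with $|\partial^\alpha G|\le C_\alpha\delta^{-|\alpha|}$. We take $G=1$ on the tuples from $\mathcal A$ and $G=-1$ on those from $\mathcal B$. Fix a smooth cutoff $\zeta$, equal to $1$ near $0$ and supported in $[-1,1]$. In a tubular neighbourhood of $\Theta(U)$, define
$$\psi(\Theta(x,\lambda)+y)=G(x)\chi(\lambda)\zeta(|y|/\delta)\qquad(y\text{ normal to }\Theta(U)),$$
and extend $\psi$ by zero.

For small $\delta$, this function is smooth, and the positive distance found above gives
$$\psi(\Theta(x,\lambda))=G(x)\chi(\lambda)\quad\text{for all }(x,\lambda)\in T\times H .$$
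For the same reason, $\psi$ vanishes near $0=\Theta(x,0)$. Its support has volume $O(\delta^{N-e})$, and $|\partial^\alpha\psi|\le C_\alpha\delta^{-|\alpha|}$. For an integer $s>N/2+1$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int|v||\hat\psi|\,dv\le\Big(\int\frac{|v|^2\,dv}{(1+\delta^2|v|^2)^s}\Big)^{1/2}\Big(\int(1+\delta^2|v|^2)^s|\hat\psi|^2dv\Big)^{1/2}\le C\delta^{-1-\frac N2}\,\delta^{\frac{N-e}2}=C\delta^{-\beta}. \tag{4}$$

For $A=\{x_1,\dots,x_k\}\in\mathcal F_{k,\rho}$, let
$$h_A(v)=\max_j\langle v,\Phi(x_j)\rangle=\langle v,\Phi(x_k)\rangle+\max\Big\{0,\max_{j<k}\langle v,\Phi(x_j)-\Phi(x_k)\rangle\Big\}.$$
The linear term integrates to zero against $\hat\psi$, since $\psi$ vanishes near $0$. Lemma 3, with $m=k-1$ and $w=-\lambda_1\cdots\lambda_k$, gives $\int h_A\hat\psi\,dv=c_0G(x)$. The constant $c_0\ne0$ depends only on $N$ and $k$.

Finally, put $R=\max_X|\Phi|$ and $u(v)=(R,v/|v|)/(R+1)\in S$. Then
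$$h_A(v)=|v|\big((R+1)\sigma_A(u(v))-R\big).$$
Let $\mu$ be the image of $(R+1)|v|\operatorname{Re}(\hat\psi/c_0)\,dv$ under $v\mapsto u(v)$. Then $\int\sigma_A\,d\mu$ equals $G(x)$ plus a constant, and $\|\mu\|\le C\delta^{-\beta}$ by (4). This proves (i).

(ii) Let $\Phi$ have degree at most $r$. Fix subcubes $X_1,\dots,X_k$ at mutual distances at least $\rho$. In each, take a grid of $p^d$ cubes of side $3\delta$, where $p$ is of order $1/\delta$. In each grid cube $Q$, let $q^\pm$ be its centre shifted by $\pm\delta/2$ along the first axis. All the chosen points are at least $\delta$ apart.

For $\mathbf Q=(Q_1,\dots,Q_k)$ with $Q_j\subset X_j$, put
$$D_{\mathbf Q}(u)=\sum_{\epsilon\in\{\pm\}^k}\epsilon_1\cdots\epsilon_k\;\sigma_{\{q_1^{\epsilon_1},\dots,q_k^{\epsilon_k}\}}(u).$$
Fix $u\in S$, and let $I_Q(t)=\big|\mathbf 1[f_u(q^+)<t]-\mathbf 1[f_u(q^-)<t]\big|$. By (1),
$$|D_{\mathbf Q}(u)|\le\int_0^{\max|\Psi|}\prod_jI_{Q_j}(t)\,dt\le C\delta .$$

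If $I_Q(t)=1$, then $f_u-t$ has a zero on the segment $[q^-,q^+]$ and does not vanish identically on its line. Each of the $p^{d-1}$ grid lines in $X_j$ carries at most $r$ such segments. Hence $\sum_{Q\subset X_j}I_Q(t)\le rp^{d-1}$, and
$$\sum_{\mathbf Q}D_{\mathbf Q}(u)^2\le C\delta\sum_{\mathbf Q}|D_{\mathbf Q}(u)|\le C\delta^{1-k(d-1)} .$$

Choose independent random signs $s_{\mathbf Q}$. The function $\sum s_{\mathbf Q}D_{\mathbf Q}$ has Lipschitz constant $O(\delta^{-kd})$ on $S$. Hoeffding's inequality and a union bound over a $\delta^{kd+1}$-net of $S$ give signs for which
$$\Big\|\sum_{\mathbf Q}s_{\mathbf Q}D_{\mathbf Q}\Big\|_{C(S)}\le C\delta^{(1-k(d-1))/2}\sqrt{\log(1/\delta)} .$$

Place $\{q_1^{\epsilon_1},\dots,q_k^{\epsilon_k}\}$ in $\mathcal A$ or $\mathcal B$ according to the sign of $s_{\mathbf Q}\epsilon_1\cdots\epsilon_k$. The classes are at distance at least $\delta$, and each has $2^{k-1}p^{kd}$ members. Their mean support functions therefore differ by at most $C\delta^\beta\sqrt{\log(1/\delta)}$ in $C(S)$. This difference bounds twice the margin. ∎

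## 6. Examples

**Example 1** (Scalar measurements)**.** On $X=[0,1]$, the map $\Phi(x)=(x,x^2,\dots,x^k)$ is $k$-universal. So the bound of Theorem 5 is attained for $d=1$.

Indeed, let $\tau\ne0$ satisfy (2). Its total mass is zero. Taking the right derivative in the first coordinate of $u$ gives $\tau\{A:f<0\text{ on }A\}=0$ for every polynomial $f$ of degree at most $k$.

Let $m$ be the largest cardinality charged by $|\tau|$. Choose real numbers $s_1<t_1<\dots<s_m<t_m$ outside the countable set of points that belong to $A$ with positive $|\tau|$-measure. As $c_j$ ranges over $\{s_j,t_j\}$, the set $\{x:\prod_j(x-c_j)<0\}$ is, up to endpoints, a fixed set together with an arbitrary subfamily of the intervals $(s_j,t_j)$. By inclusion–exclusion, $\tau$ vanishes on the family of sets with one point in each interval. These boxes determine the part of $\tau$ on $m$-point sets. That part is therefore zero, a contradiction.

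**Example 2** (Affine independence is not enough)**.** Let $k=2$, $d\ge2$ and $\Phi(x)=(x,|x|^2)$ on $[0,1]^d$. Any three points have affinely independent images, since a line meets a paraboloid at most twice. The obstruction of Lemma 6 is absent. However, $N=d+1<2d$, so $\Phi$ is not $2$-universal by Theorem 5.

## 7. Conclusions

For sets of at most $k$ points in a compact $d$-dimensional manifold or polyhedron, a generic feature map makes all disjoint closed classes separable in the lifted SFM exactly when it has at least $(k+1)(d+1)-1$ coordinates. The same maps let the mean support function determine the law of a random set. For polynomial maps on the cube and well-separated sets of $k\ge2$ points, the optimal margin exponent is $(k(d+1)+1)/2$.

Three questions remain open.

1. For even $k$, what is the least $N$ for which every compact $d$-dimensional metric space has some $k$-separating map? Theorem 3 and Theorem 4(ii), applied to $k-1$, place it between $N_*-d-1$ and $N_*$.
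2. What is the least dimension of a $k$-universal polynomial map on $[0,1]^d$? We have shown only that it lies between $kd$ and $kd+k+d$.
3. Is the logarithm in Theorem 6 necessary, and how does the margin behave when points of a set may collide?
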